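# Generic primal-dual solvability and uniqueness in linear semi-infinite programming: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

Goberna and Todorov proved that most finite-valued linear semi-infinite programming (LSIP) problems with a compact index set and continuous coefficients are primal and dual solvable. We determine exactly how far this theorem extends. The index set may be any infinite Tychonoff space, and the continuous coefficients may be unbounded, so that general LSIP is included. In each component of the space of problems containing a consistent primal problem, we characterize when primal-dual solvability, and when primal-dual uniqueness, holds on a dense, a residual, or an open dense set of finite-valued problems. The criteria combine a topological property of the index space with a nearest-point property of a convex set attached to the component. For bounded coefficients we also prove that solvability is prevalent if and only if the index space is pseudocompact, and that uniqueness is prevalent if and only if it is compact and metrizable.

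## 1 Introduction

Let $T$ be an infinite Tychonoff (completely regular Hausdorff) space and let $n\ge1$. Each parameter $\pi=(a,b,c)\in\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ defines the LSIP problem

$$P:\quad \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$

and its Haar dual

$$D:\quad \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad \sum_{t\in T}\lambda_ta_t=c,\quad\lambda\in\mathbb R_+^{(T)},$$

where $\mathbb R_+^{(T)}$ is the cone of non-negative functions on $T$ with finite support, with the $l_1$ norm. Compact spaces $T$ give continuous LSIP and discrete ones give general LSIP. See [10] for theory and applications.

We give $\Pi$ the topology of uniform convergence. The parameters with bounded $a$ and $b$ form a Banach space $\Gamma$, and $\Pi$ splits into the translates of $\Gamma$, which we call *components*. For a component $\Xi$, let $\Xi_B$ be the set of $\pi\in\Xi$ such that $P$ or $D$ has a finite optimal value. We study two properties.

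- **(S)** $P$ and $D$ have non-empty bounded optimal sets and the same value.
- **(U)** $P$ and $D$ have exactly one optimal solution each and the same value.

A property is *dense*, *residual* or *generic* in a set $\Delta$ if it holds on a dense, a residual or a relatively open dense subset of $\Delta$, respectively. It is *prevalent* in $\Delta\subset\Gamma$ if it fails only on a Haar null subset of $\Delta$.

The main theorem of Goberna and Todorov [12, Corollary 3.4] says that (S) is generic in $\Pi_B$ when $T$ is compact. They show by an example that this fails in general LSIP. They close by pointing out the difficulty of generic results on dual uniqueness and by proposing an extension to bounded data.

Other earlier work is as follows. Strong uniqueness of the primal solution is generic for compact $T$ [22, 5] and for bounded data [11]. For discrete $T$ and bounded data, primal-dual solvability is generic in the interior of the set of finite-valued primal problems [14]. Todorov [23] studied uniqueness of saddle points for most problems with compact $T$, and found spaces for which it fails on an open set. (We know [14] and [23] through the account in [12].) The stability of solvability and of the duality states is studied in [3, 20, 2, 1], and typical well-posedness of convex programs in [16]. For unconstrained optimization of bounded continuous functions, Čoban, Kenderov and Revalski [6, 7, 8, 18] described dense and residual existence and uniqueness by means of $G_\delta$-points and the Banach-Mazur game. Our use of these two notions is taken from their work.

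This paper gives necessary and sufficient conditions. The convex set

$$E:=\Big\{x\in\mathbb R^n \ \Big|\ \sup_{t\in T}\,(b_t-a_t'x)<+\infty\Big\}$$

is the same for all the parameters of a component. It is non-empty if and only if the component contains a consistent primal problem. In that case let $p$ be the Euclidean projection onto $\operatorname{cl}E$, and consider the condition

**(Q)** the set $Q:=\{z\notin\operatorname{cl}E\mid p(z)\in E\}$ has empty interior.

It holds if $E$ is open, in particular for $\Xi=\Gamma$. It fails if $E$ is closed and different from $\mathbb R^n$. When $E\ne\emptyset$, we prove that (S) or (U) holds in $\Xi_B$, in a given sense, if and only if (Q) holds and $T$ satisfies the corresponding condition in Table 1. The terms are defined in Section 2.

| | (S) | (U) |
|---|---|---|
| dense | no condition on $T$ | the $G_\delta$-points are dense |
| residual | $\alpha$ has a winning strategy | $\alpha$ has a one-point strategy |
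| generic | the functionally bounded open sets have dense union | the isolated points are dense |
| prevalent (for $\Xi=\Gamma$) | $T$ is pseudocompact | $T$ is compact and metrizable |

Table 1

The theorem of [12] is the case of compact $T$ in the entry "generic, (S)". The residual entry for (U) with compact $T$ overlaps with [23], and the generic entry for (S) with discrete $T$ and bounded data overlaps with [14]. We claim no novelty for these special cases.

Section 3 proves that (Q) is the exact obstruction created by unbounded coefficients, which is the main step. Section 4 establishes the first three rows of Table 1, and Section 5 the last one.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the canonical basis, and $\operatorname{cone}X$ for the convex cone generated by $X\cup\{0\}$. Each component is a complete metric space for

$$d(\pi^1,\pi^2):=\max\Big\{\sup_t\|a^1_t-a^2_t\|,\ \sup_t|b^1_t-b^2_t|,\ \|c^1-c^2\|\Big\}.$$

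We denote by $F$ the primal feasible set, by $F^*$ and $\Lambda^*$ the optimal sets, and by $v^P$ and $v^D$ the optimal values. We also put

$$M:=\operatorname{cone}\{a_t,\ t\in T\},\qquad f_t(x):=b_t-a_t'x,\qquad g(x):=\sup_{t\in T}f_t(x).$$

These objects inherit the superscripts and accents of the parameter. Clearly

$$|f^1_t(x)-f^2_t(x)|\le d(\pi^1,\pi^2)(1+\|x\|),\tag{1}$$

and every dual feasible $\lambda$ satisfies

$$\sum_t\lambda_tb_t=c'x+\sum_t\lambda_tf_t(x)\quad\text{for all }x\in\mathbb R^n.\tag{2}$$

A point $x^*\in F$ is a *strongly unique* solution if there is $\kappa>0$ with $c'(x-x^*)\ge\kappa\|x-x^*\|$ for all $x\in F$.

From now on $\Xi$ is a component with $E\neq\emptyset$, and $C:=\operatorname{cl}E$. For $y\in C$ let

$$N(y):=\{\nu\mid\nu'(x-y)\ge0\text{ for all }x\in C\}$$

be the cone of inner normals. Thus $p(y-\nu)=y$ if and only if $\nu\in N(y)$. Condition (Q) implies $\operatorname{int}E\ne\emptyset$. Indeed, otherwise the sums of a relative interior point of $E$ and a non-zero normal to its affine hull would form a non-empty open subset of $Q$.

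A subset of $T$ is *functionally bounded* if every member of $\mathcal C(T)$ is bounded on it, and $T$ is *pseudocompact* if it is itself functionally bounded. A *$G_\delta$-point* is a point whose singleton is a $G_\delta$-set. Such a singleton is the zero set of a continuous function.

In the *Banach-Mazur game* on a topological space, players $\beta$ and $\alpha$ alternately choose the terms of a decreasing sequence of non-empty open sets, with $\beta$ moving first. A strategy of $\alpha$ is *winning* if the intersection is always non-empty, and *one-point* if it is always a singleton. We use two classical theorems:

- a set is residual if $\alpha$ can force the intersection to be contained in it [17, Theorem 8.33];
- a set that is meagre in each member of a family of open sets is meagre in their union [21, Chapter 16].

The first lemma is standard (see [10]).

**LEMMA 2.1** *If $c\in\operatorname{int}M$ and $v^D<+\infty$, then $F^*$ is non-empty and compact, and $v^P=v^D$.*

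*Proof* Take a finite set $J_0\subset T$ with $c\in\operatorname{int}\operatorname{cone}\{a_t,\ t\in J_0\}$. For each finite $J\supset J_0$, the set $\{x\mid c'x\le v^D,\ a_t'x\ge b_t,\ t\in J\}$ is compact, and it is non-empty by linear programming duality. These sets have the finite intersection property. By weak duality their intersection is $F^*$, and $v^P=v^D$. □

The same finite set $J_0$ shows that the condition $c\in\operatorname{int}M$ is open. By (1), so is the condition $\inf g<0$. Hence

$$\mathcal O:=\{\pi\in\Xi\mid\inf g<0,\ c\in\operatorname{int}M\}$$

is an open subset of $\Xi$, contained in $\Xi_B$. The next lemma extends the density argument of [12]; compare [3, 20].

**LEMMA 2.2** *$\mathcal O$ is dense in $\Xi_B$.*

*Proof* We first approximate $\pi\in\Xi_B$ by parameters with $\inf g<0$ and $c\in M$. If $P$ is consistent, then $v^P$ is finite, so $c\in\operatorname{cl}M$. It suffices to replace $b$ by $b-\varepsilon$ and $c$ by a nearby point of $M$.

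If $P$ is inconsistent, then $v^D$ is finite, and Farkas' lemma shows that every finite subsystem is consistent. Hence the compact sets

$$\{(y,\sigma)\in\mathbb R^n\times\mathbb R_+\mid\|y\|+\sigma=1,\ a_t'y\ge\sigma b_t\},\qquad t\in T,$$

have a common point $(y,\sigma)$, and necessarily $\sigma=0$. Fix a dual feasible $\lambda$ and $x_0\in E$, and consider $(a+\varepsilon y,\ b,\ c+\varepsilon(\sum_t\lambda_t)y)$. Its dual is consistent. Its function $g$ is negative at $x_0+\tau y$ for large $\tau$, since $a_t'y\geq0$ for all $t$.

Now suppose that $\inf g<0$ and $c=\sum_t\lambda_ta_t$ with $\lambda\in\mathbb R_+^{(T)}$. Choose distinct $t_1,\dots,t_n$ and a bounded continuous $w:T\to\mathbb R^n$ with $w_{t_i}=e_i$. For all small $\delta>0$ the vectors $a_{t_i}+\delta e_i$ are independent. So the cone generated by $a+\delta w$ has non-empty interior, and it contains $c+\delta\sum_t\lambda_tw_t$. Taking as cost vector an interior point close to this one, we obtain elements of $\mathcal O$ arbitrarily close to $\pi$. □

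The following multiplier rule is a simple form of the subdifferential calculus of [13].

**LEMMA 2.3** *Let $g$ be the supremum of an arbitrary family of affine functions $f_t(x)=b_t-a_t'x$, and let $E$ be its domain. Suppose that $\{g\le0\}$ meets $\operatorname{int}E$ and that $y$ minimizes $w'x$ on $\{g\le0\}$. Then, for every $\delta>0$,*

$$w\in\operatorname{cl}\big(\operatorname{cone}\{a_t\mid f_t(y)>-\delta\}+N(y)\big).$$

*Proof* Otherwise, separation gives a vector $h$ in the tangent cone of $C$ at $y$ such that $w'h<0$ and $a_t'h\ge0$ whenever $f_t(y)>-\delta$. Take $x_0\in\operatorname{int}E$ with $g(x_0)\le0$, and $\theta>0$ so small that $h_1:=h+\theta(x_0-y)$ satisfies $w'h_1<0$. The vector $h_1$ is interior to the tangent cone, so $y+\tau h_1\in\operatorname{int}E$ for small $\tau>0$.

If $f_t(y)>-\delta$ and $\tau\theta\le 1$, then $f_t(y+\tau h_1)\le f_t(y+\tau\theta(x_0-y))\le0$. The supremum of the other functions is convex, at most $-\delta$ at $y$, and less than $+\infty$ on $E$. So it is negative at $y+\tau h_1$ for small $\tau>0$. This contradicts the optimality of $y$. □

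The last lemma prescribes finitely many constraints within a component.

**LEMMA 2.4** *Let $\bar\pi\in\Xi$, $y\in E$, $\sigma\ge0$ and $K\ge\bar g(y)+\sigma$. Let $t_1,\dots,t_m\in T$ be distinct and let $u_1,\dots,u_m\in\mathbb R^n$. There exist $\pi\in\Xi$, with arbitrary $c$, and an open set $T_0\supset\{t_1,\dots,t_m\}$ such that:*

*(i) $a_{t_j}=u_j$ and $f_{t_j}(y)=g(y)=-\sigma$ for all $j$;*

*(ii) $(a,b)$ is bounded on $T_0$ and equals $(\bar a,\bar b-K)$ outside $T_0$.*

*Proof* Take disjoint open neighbourhoods of the points $t_j$ on which $(\bar a,\bar b)$ is bounded, and let $T_0$ be their union. Let $\varphi_j:T\to[0,1]$ be continuous, equal to 1 at $t_j$ and to 0 outside the $j$th neighbourhood. With $\varphi:=\sum_j\varphi_j$, put

$$a_t:=\bar a_t+\sum_j\varphi_j(t)(u_j-\bar a_{t_j}),\qquad b_t:=a_t'y+(1-\varphi(t))(\bar f_t(y)-K)-\sigma\varphi(t).\qquad\square$$

## 3 Cells and condition (Q)

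A *cell* is a non-empty open set $\mathcal U\subset\Xi$ together with pairwise disjoint open sets $T_1,\dots,T_n\subset T$ (its *zones*), a number $\gamma>0$ and a continuous map $\pi\mapsto x(\pi)\in\mathbb R^n$. We require that, for each $\pi\in\mathcal U$ and with $s_\pi(t):=-f_t(x(\pi))$:

**(C1)** $\inf_{T_i}s_\pi=0$ for all $i$, and $s_\pi\ge\gamma$ outside $T_1\cup\dots\cup T_n$;

**(C2)** $a$ is bounded on the zones, and any vectors $u_i\in\operatorname{cl}\operatorname{conv}a(T_i)$, $i=1,\dots,n$, form a basis in which $c$ has positive coordinates.

We put $Z_i(\pi):=\{t\in T_i\mid s_\pi(t)=0\}$. By (1) and (C2), the restriction of $s_\pi$ to the zones depends continuously on $\pi$ in the uniform norm.

**LEMMA 3.1** *Let $\pi$ belong to a cell.*

*(i) $x(\pi)$ is a strongly unique solution of $P$, and $v^P=v^D$. In particular, $\pi\in\Xi_B$.*

*(ii) $\Lambda^*$ is bounded. It is non-empty if and only if every $Z_i(\pi)$ is non-empty. It is a singleton if and only if every $Z_i(\pi)$ is a singleton.*

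*Proof* (i) By (C1), $x(\pi)\in F$. Choose $t_i^k\in T_i$ with $s_\pi(t_i^k)\to0$ and $a_{t_i^k}\to u_i$. The coordinates of $c$ in the basis $(a_{t_i^k})_i$ are positive and converge to its coordinates $\mu_i>0$ in the basis $(u_i)_i$. They define dual feasible solutions whose values tend to $c'x(\pi)$, by (2). Every $x\in F$ satisfies $u_i'(x-x(\pi))\ge0$. Hence

$$c'(x-x(\pi))=\sum_i\mu_i\,|u_i'(x-x(\pi))|,$$

and the right-hand side is a norm of $x-x(\pi)$.

(ii) By (i) and (2), $\Lambda^*$ consists of the dual feasible $\lambda$ supported on $\bigcup_iZ_i(\pi)$. For such a $\lambda$, write $c=\sum_i\mu_iu_i$ with $\mu_i:=\sum_{t\in T_i}\lambda_t$ and $u_i\in\operatorname{conv}a(T_i)$. By (C2) and compactness, the $\mu_i$ are positive and bounded independently of $\lambda$. Conversely, any choice of points $t_i\in Z_i(\pi)$ is the support of exactly one element of $\Lambda^*$. □

**LEMMA 3.2** *(i) Let $\pi\in\Xi$ and $y\in F\cap\operatorname{int}E$. Suppose that $f_{t_i}(y)=0$ for $i=1,\dots,n$, and that $a_{t_1},\dots,a_{t_n}$ form a basis in which $c$ has positive coordinates. Then every neighbourhood of $\pi$ contains a cell, whose zones can be taken inside prescribed neighbourhoods of $t_1,\dots,t_n$.*

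*(ii) If $\operatorname{int}E\ne\emptyset$, every non-empty open subset of $T$ contains the first zone of some cell.*

*Proof* (i) Let $A$ be the matrix with rows $a_{t_i}'$. Choose $\eta>0$ with $4\eta\sqrt n\,\|A^{-1}\|\le1$. We also take it so small that any vectors $u_i$ with $\|u_i-a_{t_i}\|\le2\eta$ form a basis in which every vector within $\eta$ of $c$ has positive coordinates. Take disjoint open neighbourhoods $T_i$ of $t_i$, inside the prescribed ones, on which $b$ is bounded and $\|a_t-a_{t_i}\|<\eta$.

Let $\varphi:T\to[0,1]$ be continuous, equal to 0 at each $t_i$ and to 1 outside $\bigcup_iT_i$. Put $\pi^1:=(a,b-\varepsilon\varphi,c)$, with $\varepsilon>0$ as small as we wish. Every $\tilde\pi$ within $\eta$ of $\pi^1$ satisfies (C2), and for it the map

$$x\mapsto A^{-1}\Big(\sup_{t\in T_i}\big\{\tilde b_t-(\tilde a_t-a_{t_i})'x\big\}\Big)_{i=1}^n$$

is a $\frac12$-contraction of $\mathbb R^n$. Its fixed point $x(\tilde\pi)$ depends continuously on $\tilde\pi$ and is characterized by $\sup_{t\in T_i}\tilde f_t(x)=0$ for all $i$. In particular, $x(\pi^1)=y$.

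The supremum of the functions $f^1_t$ with $t\notin\bigcup_iT_i$ is at most $-\varepsilon$ at $y$. It is upper semicontinuous there, because it is convex and $y\in\operatorname{int}E$. By (1), condition (C1) holds with $\gamma=\varepsilon/2$ near $\pi^1$.

(ii) Apply Lemma 2.4 with $y\in\operatorname{int}E$, $\sigma=0$, $m=n$, $u_i=e_i$, $c=\sum_ie_i$ and $t_1$ in the given set. Then use (i). □

**THEOREM 3.3** *Let $\Xi$ be a component with $E\ne\emptyset$.*

*(i) If (Q) holds, the union of the cells is dense in $\Xi_B$.*

*(ii) If (Q) fails, there is a non-empty open subset of $\Xi$ on which $P$ is solvable, $v^P=v^D$, and $D$ is not solvable.*

*Proof* (i) By Lemma 2.2 it suffices to approximate a given $\pi\in\mathcal O$. The difficulty is that an optimal solution may lie on the boundary of $E$, where a normal vector to $E$ enters the multiplier rule. We shall use (Q) to replace this normal by constraints, one at a time.

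Since $\operatorname{int}E\ne\emptyset$ and $\inf g<0$, convexity gives a point $x_0\in\operatorname{int}E$ with $g(x_0)<0$. So $g\le-\sigma<0$ on a closed ball with centre $x_0$ and some radius $\rho>0$. Fix $\varepsilon\in(0,\sigma)$. For $y\in E$ and $J\subset T$, put

$$T(y):=\{t\mid f_t(y)>-\varepsilon\},\qquad K(y,J):=\operatorname{cone}\{a_t,\ t\in J\}+N(y).$$

If $t\in T(y)$ and $x$ lies in the ball, then $a_t'(x-y)=f_t(y)-f_t(x)>0$. Hence $a_t\ne0$, and

$$w'(x_0-y)\ge\rho\|w\|\qquad\text{for all }w\in\{a_t,\ t\in T(y)\}\cup N(y).\tag{3}$$

It follows that $K(y,J)$ is closed for each finite $J\subset T(y)$.

Call a triple $(y,J,u)$ *admissible* if:

- $g(y)<\varepsilon$, $J\subset T(y)$ is finite, and $\|u-c\|<\varepsilon$;
- $u\in K(y,J)$, but $u\notin K(y,J')$ for every proper subset $J'$ of $J$.

Admissible triples exist: take $y\in F^*$ (Lemma 2.1), apply Lemma 2.3, and choose $J$ minimal. We claim that each of them satisfies

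$$\sum_{t\in J}\mu_ta_t\in N(y),\ \ \mu\in\mathbb R^J\quad\Longrightarrow\quad\mu=0.\tag{4}$$

Suppose that $w:=\sum_J\mu_ta_t\in N(y)$ with $\mu\neq0$. By (3), some $\mu_t$ is positive. Write $u=\sum_J\lambda_ta_t+\nu$ with $\lambda\ge0$ and $\nu\in N(y)$. For a suitable $\theta\ge0$, the representation $u=\sum_J(\lambda_t-\theta\mu_t)a_t+(\nu+\theta w)$ has non-negative coefficients, one of them zero. This contradicts admissibility and proves (4).

In particular $|J|\le n$. Take an admissible triple with $|J|$ largest. In Steps 1 and 2 we assume that $|J|<n$ and reach a contradiction.

*Step 1: we may assume that $u=\sum_J\lambda_ta_t+\nu$ with $\lambda\ge0$ and $0\ne\nu\in N(y)$.*

Suppose that $u\in\operatorname{cone}\{a_t,\ t\in J\}$. Take $h\ne0$ orthogonal to the $a_t$, $t\in J$. Since $\operatorname{int}M\ne\emptyset$, we can choose its sign so that $g$ is unbounded above on the half-line $y+\mathbb R_+h$. Fix $\varepsilon'$ with $\max\{g(y),0\}<\varepsilon'<\varepsilon$, and let $y_1$ be the last point of the half-line in the closed set $\{g\le\varepsilon'\}$.

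We have $J\subset T(y_1)$. A linear combination of the $a_t$, $t\in J$, belongs to $N(y_1)$ only if it belongs to $N(y)$. So (4) holds at $y_1$, and $(y_1,J,u)$ is admissible.

Suppose that $y_1\in\operatorname{int}E$. The supremum of the $f_t$ with $t\notin T(y_1)$ is then negative near $y_1$. Since $y_1$ is the last point, some $t_0\in T(y_1)$ has $a_{t_0}'h\ne0$. As $N(y_1)=\{0\}$, the triple $(y_1,J\cup\{t_0\},u+\theta a_{t_0})$ is admissible for small $\theta>0$. This contradicts the maximality of $|J|$.

So there is $0\ne\nu\in N(y_1)$. The cones $K(y_1,J')$ are closed, so $(y_1,J,u+\theta\nu)$ is admissible for small $\theta>0$. It has the required form.

*Step 2: the contradiction.*

The point $z:=y-\nu$ lies outside $C$, and $p(z)=y$. By (Q) there are points $z_r\to z$ with $q_r:=p(z_r)\notin E$. Then $q_r\to y$, and $\nu_r:=q_r-z_r\in N(q_r)$ tends to $\nu$. Put $m:=\max\{g(y),0\}$, fix $\delta>0$ with $m+2\delta<\varepsilon$, and define

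$$w_r:=q_r-\sum_{t\in J}\lambda_ta_t-\nu_r,\qquad H_r:=\{x\mid a_t'(x-q_r)\ge0,\ t\in J\},$$

$$G_r:=H_r\cap\{g\le m+2\delta\}.$$

Then $w_r\to y-u$, and $q_r$ is the projection of $w_r$ onto $C\cap H_r$.

By (3), for each $\theta\in(0,1]$ the point $y+\theta(x_0-y)$ belongs to $G_r$ for large $r$. So the projection $y_r$ of $w_r$ onto $G_r$ exists for large $r$, and

$$\limsup_r\|y_r-w_r\|\le\|u\|=\lim_r\|q_r-w_r\|.$$

Since $G_r\subset C\cap H_r$, we also have $\|y_r-q_r\|^2\le\|y_r-w_r\|^2-\|q_r-w_r\|^2$. Consequently $y_r\to y$ and $y_r-w_r\to u$.

Let

$$I_r:=\{t\in J\mid a_t'(y_r-q_r)=0\},\qquad S_r:=\{t\in T\mid f_t(y_r)>m+\delta\}.$$

For large $r$, the sets $J$ and $S_r$ are disjoint subsets of $T(y_r)$. The point $y_r$ minimizes $(y_r-w_r)'x$ on $G_r$. Apply Lemma 2.3 to the inequalities defining $G_r$, with a tolerance at most $\delta$ and small enough to exclude the inactive inequalities of $H_r$. This gives

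$$y_r-w_r\in\operatorname{cl}K(y_r,I_r\cup S_r).$$

On the other hand, $y_r-w_r\notin K(y_r,I_r)$. Otherwise $y_r$ would be the projection of $w_r$ onto $C\cap H_r$, whereas $y_r\in E$ and $q_r\notin E$.

Since $K(y_r,I_r)$ is closed, we can choose

$$u_r\in K(y_r,I_r\cup S_r)\setminus K(y_r,I_r),\qquad u_r\to u.$$

Let $J_r\subset I_r\cup S_r$ be a minimal finite set with $u_r\in K(y_r,J_r)$. For large $r$ the triple $(y_r,J_r,u_r)$ is admissible, and $J_r$ meets $S_r$. The maximality of $|J|$ gives $|J_r\cap J|<|J|$. Passing to a subsequence, we may assume that $J_r\cap J$ is a fixed proper subset $J'$ of $J$. Write

$$u_r=\sum_{t\in J'}\mu^r_ta_t+v_r,\qquad v_r=\sum_{t\in J_r\cap S_r}\mu^r_ta_t+\tilde\nu_r,$$

with $\mu^r\ge0$ and $\tilde\nu_r\in N(y_r)$.

By (3), the sequence $\sum_{t\in J_r}\mu^r_t\|a_t\|+\|\tilde\nu_r\|$ is bounded. So we may assume that $v_r\to v$ and that $\mu_t^r$ converges for each $t\in J'$. For $t\in S_r$ we have

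$$\|a_t\|\,\|y_r-y\|\ge f_t(y_r)-f_t(y)>\delta,$$

and therefore $\theta_r:=\sum_{t\in J_r\cap S_r}\mu^r_t\to0$. For every $x\in E$,

$$v_r'(x-y_r)\ge\sum_{t\in J_r\cap S_r}\mu^r_t\big(f_t(y_r)-f_t(x)\big)\ge-\theta_r|g(x)|.$$

In the limit $v\in N(y)$, and so $u\in K(y,J')$. This contradicts the admissibility of $(y,J,u)$.

*Step 3: conclusion.*

We have shown that $|J|=n$. By (4), the vectors $a_t$, $t\in J$, form a basis, and $N(y)=\{0\}$. Thus $y\in\operatorname{int}E$, and $u$ has positive coordinates in this basis. Put

$$\tilde b_t:=b_t+\min\{\varepsilon,-f_t(y)\},\qquad\tilde\pi:=(a,\tilde b,u).$$

Then $d(\pi,\tilde\pi)\le\varepsilon$ and $\tilde f_t(y)=\min\{f_t(y)+\varepsilon,0\}$. So Lemma 3.2(i) applies to $\tilde\pi$, $y$ and $J$. As $\varepsilon$ is arbitrarily small, (i) follows.

(ii) Fix $\bar\pi\in\Xi$. The set $Q$ is the union of the sets $\{z\notin C\mid\bar g(p(z))\le k\}$, $k\in\mathbb N$, which are closed in $\mathbb R^n\setminus C$. By Baire's theorem one of them, with index $k$, contains an open ball $B$ with centre $z_0$ and radius $2\eta$. Put $y:=p(z_0)$ and $\nu_0:=y-z_0\neq0$.

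Apply Lemma 2.4 with $\sigma=1$, $K=k+1$, cost vector $\nu_0$ and the $2n$ vectors $\pm Re_j$, where $R>\sqrt n/\eta$. We obtain a parameter $\pi^0$ and a set $T_0$. The $2n$ prescribed constraints say that $\|x-y\|_\infty\le1/R$.

For $\pi\in\Xi$ put $g_0:=\sup_{t\in T_0}f_t$. There is a constant $L$ such that, for all $\pi$ near $\pi^0$:

- $M=\mathbb R^n$, and $\|a_t\|\le L$ on $T_0$;
- $g_0$ is finite, convex and $L$-Lipschitz, and $g_0(y)\le-\frac12$;
- $g_0(x)\le0$ implies $\|x-y\|<\eta$.

Let $x^*$ minimize $c'x$ on the compact set $C\cap\{g_0\le0\}$, which contains $F$. Since $\nu_0\in N(y)$,

$$c'(y-x^*)\le(c-\nu_0)'(y-x^*)\le\eta\|c-\nu_0\|.\tag{5}$$

The point $y$ is a Slater point. So there is $\mu\ge0$ such that $\mu g_0(x^*)=0$ and $x^*$ minimizes $c'x+\mu g_0(x)$ on $C$. Comparing with $y$ and using (5), we get $\mu\le2\eta\|c-\nu_0\|$. Moreover, $\nu:=c+\mu w\in N(x^*)$ for some subgradient $w$ of $g_0$ at $x^*$, and $\|w\|\le L$.

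For $\pi$ close enough to $\pi^0$ it follows that $\|\nu-\nu_0\|<\eta$, and so $x^*-\nu\in B$. Since $x^*=p(x^*-\nu)$, we obtain $\bar g(x^*)\le k$. By (1) and Lemma 2.4(ii), $f_t(x^*)\le-\frac12$ for $t\notin T_0$, again for $\pi$ close enough to $\pi^0$. Hence $x^*\in F^*$, and $v^P=v^D$ by Lemma 2.1.

Suppose that $\lambda\in\Lambda^*$. By (2) at $x^*$, it is supported in $T_0$. By (2) at $y$ and (5), $\sum_t\lambda_t\le2\eta\|c-\nu_0\|$. Therefore $\|c\|\le2L\eta\|c-\nu_0\|$, which is false for $c$ near $\nu_0$. □

In the counterexample of [12, Example 2.3], $E=\mathbb R^2_+$, so (Q) fails. The next example shows that (Q) does not require $E$ to be open and is not determined by $\operatorname{cl}E$.

*Example 3.4* Let $T=\mathbb N$ and $n=2$. Let $(u_k)$ be a dense sequence in the unit circle, and put $f_k(x):=k^5(u_k'x-1)+k$. Then $E$ lies between the open and the closed unit disc. Since $g(u_k)\ge k$, each set $\{g\le m\}$ meets the circle in a nowhere dense set. So $E$ meets the circle in a meagre set, and (Q) holds.

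However, $f_k$ is positive on the circle only along an arc of length $O(k^{-2})$. By the Borel-Cantelli lemma, $E$ contains almost every point of the circle. If the term $+k$ is deleted, we obtain another component, in which $E$ is the closed disc and (Q) fails.

## 4 Dense, residual and generic properties

Inside a cell, the sets $Z_i(\pi)$ can be shaped by small perturbations of $b$.

**LEMMA 4.1** *Let $\mathcal U$ be a cell and $\pi\in\mathcal U$. Let $\varepsilon\in(0,\gamma/3)$ be such that $\mathcal U$ contains the closed ball of radius $2\varepsilon$ around $\pi$. Consider the non-empty open sets $A_i:=\{t\in T_i\mid s_\pi(t)<\varepsilon\}$, and continuous functions $\psi_i:T\to[0,1]$ with $\inf_{A_i}\psi_i=0$. Then there is $\tilde\pi$ in that ball such that, for all $i$,*

$$s_{\tilde\pi}\ge\varepsilon\psi_i\ \text{ on }T_i,\qquad s_{\tilde\pi}=\varepsilon\psi_i\ \text{ on }A_i.$$

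*Proof* Put $\theta:=\min\{1,\max\{s_\pi/\varepsilon-1,0\}\}$. Define $\tilde s:=\theta s_\pi+(1-\theta)\varepsilon\psi_i$ on $T_i$, and $\tilde s:=s_\pi$ outside the zones. The zones and the open set $\{s_\pi>2\varepsilon\}$ cover $T$, and $\tilde s=s_\pi$ on the latter. So $\tilde s$ is continuous. Moreover $|\tilde s-s_\pi|\le2\varepsilon$, and $\tilde s$ satisfies the two displayed relations.

Let $\tilde\pi:=(a,b+s_\pi-\tilde s,c)$. Its slack function at $x(\pi)$ is $\tilde s$, which satisfies (C1). The proof of Lemma 3.1(i) shows that $x(\pi)$ is the only optimal solution of $\tilde P$. Hence $x(\tilde\pi)=x(\pi)$ and $s_{\tilde\pi}=\tilde s$. □

**THEOREM 4.2** *Let $T$ be an infinite Tychonoff space and let $\Xi$ be a component with $E\ne\emptyset$. If (Q) fails, neither (S) nor (U) is dense, residual or generic in $\Xi_B$. If (Q) holds, the following statements are true in $\Xi_B$.*

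*(i) (S) is dense.*

*(ii) (U) is dense if and only if the $G_\delta$-points are dense in $T$.*

*(iii) (S) is generic if and only if the functionally bounded open subsets of $T$ have dense union.*

*(iv) (U) is generic if and only if the isolated points are dense in $T$.*

*(v) (S) is residual if and only if $\alpha$ has a winning strategy on $T$.*

*(vi) (U) is residual if and only if $\alpha$ has a one-point strategy on $T$.*

*All these statements remain true if (S) and (U) are weakened to "$D$ is solvable" and "$D$ has exactly one optimal solution". They also remain true if (S) and (U) are strengthened by requiring a strongly unique primal solution.*

*Proof* The first assertion follows from Theorem 3.3(ii) and Baire's theorem. Assume (Q). By Theorem 3.3(i), a property is dense, residual or generic in $\Xi_B$ if and only if it is so in every cell. By Lemma 3.1, in a cell each version of (S) says that all the $Z_i$ are non-empty. Each version of (U) says that they are all singletons.

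Below, $\pi$ is an arbitrary element of a cell $\mathcal U$, $\varepsilon$ is arbitrarily small, and $A_i$ and $\tilde\pi$ are as in Lemma 4.1. Any $\psi_i$ that is not specified is zero.

(i) Taking all $\psi_i=0$ gives $Z_i(\tilde\pi)\supset A_i\neq\emptyset$.

(ii) If the $G_\delta$-points are dense, take $\psi_i$ vanishing exactly at one point $t_i\in A_i$. Then $Z_i(\tilde\pi)=\{t_i\}$. Conversely, by Lemma 3.2(ii) each non-empty open set contains the first zone of a cell. If (U) holds somewhere in that cell, the corresponding set $Z_1$ consists of one $G_\delta$-point.

(iii) Assume the condition on $T$. Choose non-empty functionally bounded open sets $V_i\subset A_i$. Let $\psi_i$ have a zero in $V_i$ and equal 1 outside $V_i$. For all $\pi^1$ near $\tilde\pi$ we have $s_{\pi^1}>\varepsilon/2$ on $T_i\setminus V_i$, so that $\inf_{V_i}s_{\pi^1}=0$. Suppose that $Z_i(\pi^1)$ is empty. Then the function equal to $\max\{1/s_{\pi^1}-2/\gamma,0\}$ on $T_i$ and to 0 elsewhere is continuous on $T$ and unbounded on $V_i$, a contradiction. So (S) holds near $\tilde\pi$.

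If the condition fails, take a cell whose first zone contains no non-empty functionally bounded open set. Some $h\in\mathcal C(T)$ is unbounded on $A_1$, and $\psi_1:=1/(1+h^2)$ gives $Z_1(\tilde\pi)=\emptyset$. So (S) fails on a dense subset of this cell.

(iv) If the isolated points are dense, repeat the first argument of (iii) with $V_i=\{t_i\}$. It gives $Z_i=\{t_i\}$ near $\tilde\pi$. Otherwise take a cell whose first zone has no isolated point. With $\psi_1=0$, the set $Z_1(\tilde\pi)\supset A_1$ is infinite. So (U) fails on a dense subset of this cell.

(v) and (vi). We transfer strategies between $T$ and the parameter space, as is done in [18] for unconstrained problems. Fix $i$. Say that $\mathcal W\subset\mathcal U$ is *confined* to $V\subset T_i$ if $s_\pi(t)$ has a positive lower bound for $\pi\in\mathcal W$ and $t\in T_i\setminus V$. Every $\mathcal W$ is confined to $T_i$. We need the following fact.

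**(L)** Let a non-empty open set $\mathcal W$ be confined to $V$, and let $\delta>0$. There is a non-empty open set $A\subset V$ with this property: for each non-empty open $V'\subset A$, some non-empty open $\mathcal W'\subset\mathcal W$ is confined to $V'$ and satisfies $s_\pi<\delta$ on $A$ for all $\pi\in\mathcal W'$.

To prove (L), take $\pi\in\mathcal W$. Let $\varepsilon<\delta$ be smaller than the lower bound, and such that the ball in Lemma 4.1 lies in $\mathcal W$. Put $A:=A_i$. Given $V'$, let $\psi_i$ have a zero in $V'$ and equal 1 outside $V'$. A small neighbourhood $\mathcal W'$ of $\tilde\pi$ has the required properties.

If (L) is applied repeatedly with $\delta=1/k$, producing sets $V_k$ and $\mathcal W_k$ in the roles of $V'$ and $\mathcal W'$, then

$$Z_i(\pi)=\bigcap_kV_k\qquad\text{for every }\pi\in\bigcap_k\mathcal W_k.\tag{6}$$

Suppose that $\alpha$ has a winning (one-point) strategy on $T$. We describe a strategy on $\mathcal U$, starting with $V_0:=T_i$. The $k$th move of $\beta$ in $\mathcal U$ is confined to $V_{k-1}$, so (L) yields a set $A\subset V_{k-1}$. Regard $A$ as the $k$th move of $\beta$ in $T$, and let $V_k$ be the reply of the given strategy. Then play the set $\mathcal W_k$ that (L) provides for $V_k$. By (6), $Z_i$ is non-empty (a singleton) on $\bigcap_k\mathcal W_k$. So this holds on a residual subset of $\mathcal U$. Intersecting over $i$ proves sufficiency.

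Conversely, suppose that (S) (respectively, (U)) is residual. After the first move of $\beta$ in $T$, player $\alpha$ chooses a cell $\mathcal U$ whose first zone lies in that move. He also chooses open dense sets $\mathcal G_k\subset\mathcal U$ on whose intersection the property holds. Put $i:=1$, $\mathcal W_0:=\mathcal U$ and $V_0:=T_1$.

In round $k$, player $\alpha$ plays the set $A$ given by (L) for $\mathcal W_{k-1}$, $V_{k-1}$ and $\delta=1/k$. Let $V_k$ be the reply of $\beta$. Player $\alpha$ takes $\mathcal W_k$ from (L) and shrinks it so that its diameter is less than $1/k$ and its closure lies in $\mathcal W_{k-1}\cap\mathcal G_k$. By completeness, $\bigcap_k\mathcal W_k$ contains a parameter, and this parameter has the property. By (6), $\bigcap_kV_k$ is non-empty (a singleton). □

For discrete $T$, all the topological conditions hold. This determines where the theorem of [12] is valid in general LSIP.

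**COROLLARY 4.3** *Let $T$ be any infinite set, with the discrete topology, and let $\Xi$ be a component with $E\ne\emptyset$. Exactly one of the following alternatives occurs.*

*(i) (Q) holds, and on an open dense subset of $\Xi_B$ the problem $P$ has a strongly unique solution, $D$ has a unique solution, and $v^P=v^D$.*

*(ii) (Q) fails, and $D$ is finite-valued but unsolvable on a non-empty open subset of $\Xi$.*

*For bounded data, (i) always occurs.*

A compact Hausdorff space admits a one-point strategy if and only if it contains a dense completely metrizable subspace (see [7, 8, 18]). So, in the setting of [12], we obtain the following.

**COROLLARY 4.4** *Let $T$ be an infinite compact Hausdorff space. Then (S) is generic in $\Pi_B$. Property (U) is dense, residual or generic in $\Pi_B$ if and only if $T$ has, respectively, a dense set of $G_\delta$-points, a dense completely metrizable subspace, or a dense set of isolated points.*

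## 5 Prevalent properties

In this section $\Xi=\Gamma$. A set is *Haar null* if it lies in a Borel set all of whose translates are null for some compactly supported Borel probability measure on $\Gamma$ [4, 15]. We use three basic facts (see [15]):

- a countable union of Haar null sets is Haar null;
- a Borel set is Haar null if it is Lebesgue null on each translate of a fixed finite-dimensional subspace;
- a set containing a translate of every compact set is not Haar null.

**THEOREM 5.1** *Let $T$ be an infinite Tychonoff space.*

*(i) (S) is prevalent in $\Gamma_B$ if and only if $T$ is pseudocompact.*

*(ii) (U) is prevalent in $\Gamma_B$ if and only if $T$ is compact and metrizable.*

*Proof* *Sufficiency in (i).* Let $\pi\in\mathcal O$, with $g(x_0)=-\sigma<0$. By Lemma 2.1, $F^*$ is non-empty and compact, and $v:=v^P=v^D$. By (2), every dual feasible $\lambda$ with value at least $v-1$ satisfies

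$$\sum_t\lambda_t\le L:=(c'x_0-v+1)/\sigma.$$

Since $T$ is pseudocompact, $\{(a_t,b_t),\ t\in T\}$ is compact. Hence so is $[0,L]\cdot\operatorname{conv}\{(a_t,b_t),\ t\in T\}$, and this set must contain $(c,v)$. Thus (S) holds on $\mathcal O$.

If $\pi\in\Gamma_B\setminus\mathcal O$, then $c\in\operatorname{cl}M$, and Lemma 2.1 shows that $c\in\operatorname{bd}M$ or $\inf g=0$. Both conditions define Borel sets, because $\operatorname{dist}(c,M)$ and $\inf g$ are upper semicontinuous in $\pi$ and the condition $c\in\operatorname{int}M$ is open. The first set is Lebesgue null on each translate of $\{(0,0)\}\times\mathbb R^n$. The second meets each line with direction $(0,1,0)$ at most once. So $\Gamma_B\setminus\mathcal O$ is Haar null.

*Sufficiency in (ii).* We use the classical link between uniqueness and differentiability of the value function (compare [19]). On $\mathcal O$, the value $v(\pi)=\inf\{c'x\mid g(x)<0\}$ is upper semicontinuous, hence Borel. Let $(h_k)$ be a dense sequence in $\mathcal C(T)$.

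Each line with direction $(0,h_k,0)$ meets $\mathcal O$ in an open interval, on which $v$ is convex. Each line with direction $(0,0,e_j)$ meets $\mathcal O$ in an open interval, on which $v$ is concave. For any one of these directions, the points of $\mathcal O$ where $v$ has no two-sided derivative form a Borel set that is countable on every parallel line. This set is Haar null.

Let $\pi\in\mathcal O$ lie outside these countably many sets. For $\lambda\in\Lambda^*$, $x\in F^*$ and small $|\tau|$,

$$v(a,b+\tau h_k,c)\ge v(\pi)+\tau\sum_t\lambda_th_k(t),\qquad v(a,b,c+\tau e_j)\le v(\pi)+\tau x_j.$$

So the derivatives determine all the numbers $\sum_t\lambda_th_k(t)$ and $x_j$. They therefore determine $\lambda$ and $x$.

*Necessity.* Let $\mathcal K\subset\Gamma$ be compact. We find a translate of $\mathcal K$, inside $\Gamma_B$, on which the property fails. Multiplying a parameter by a positive number does not change its optimal sets. So we may assume that $\mathcal K$ lies in a ball around 0 whose radius is small, depending only on $n$.

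Extend all bounded continuous functions to the Stone-Čech compactification $\beta T$ (see [9]). Since $\mathcal K$ is equicontinuous,

$$\varrho(t,t'):=\max_{\kappa\in\mathcal K}\big\{\|a^\kappa_t-a^\kappa_{t'}\|+|b^\kappa_t-b^\kappa_{t'}|\big\}$$

is a continuous pseudometric on $\beta T$.

Take distinct points $\omega_1,\dots,\omega_n\in\beta T$, a continuous $a^0:\beta T\to\mathbb R^n$ with $a^0_{\omega_i}=e_i$, and a continuous $h\ge0$ with $h(\omega_1)=0$. They will be specified below. Define

$$\chi_1:=\varrho(\cdot,\omega_1)+\|a^0-e_1\|+h,\qquad\chi_i:=\varrho(\cdot,\omega_i)+\|a^0-e_i\|\quad(i\geq2),$$

$$\chi:=\min_i\chi_i,\qquad Y_i:=\{\chi_i=0\},\qquad\pi^0:=\Big(a^0,\,-2\chi,\,\sum_ie_i\Big).$$

Let $\pi=\pi^0+\kappa$ with $\kappa\in\mathcal K$. Since $\mathcal K$ is small, the vectors $a_{\omega_i}$ form a basis in which $c$ has positive coordinates. For the same reason, the solution $x$ of the equations $a_{\omega_i}'x=b_{\omega_i}$ has $\|x\|\le1$. Put $s(t):=a_t'x-b_t$. Subtracting $s(\omega_i)=0$ gives $|s(t)-2\chi(t)|\le\chi_i(t)$ for every $i$. Hence

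$$\chi\le s\le3\chi.$$

So $x$ is feasible. Approximating the $\omega_i$ by points of $T$, we obtain dual feasible solutions with values tending to $c'x$. Thus $\pi\in\Gamma_B$ and $v^P=v^D=c'x$.

By (2), $\Lambda^*$ consists of the dual feasible solutions supported on $\bigcup_i(T\cap Y_i)$. On $Y_i$ the function $a$ is constantly equal to $a_{\omega_i}$. Therefore $D$ is solvable only if $T\cap Y_1\ne\emptyset$, and it has a unique solution only if $T\cap Y_1$ is a singleton. The set $Y_1$ does not depend on $\kappa$.

Suppose that $T$ is not pseudocompact. Let $h$ be the extension of $1/(1+\phi^2)$, where $\phi\in\mathcal C(T)$ is unbounded, and let $\omega_1$ be a zero of $h$. Then $T\cap Y_1=\emptyset$, so (S) and (U) fail throughout $\pi^0+\mathcal K$.

Finally, suppose that $T$ is pseudocompact but is not a compact metrizable space. Every non-empty zero set of $\beta T$ meets $T$, since otherwise the reciprocal of its defining function would be continuous and unbounded on $T$. If $\varrho$ were a metric, every singleton of $\beta T$ would be a zero set. Then $T=\beta T$ would be compact and metrized by $\varrho$. So there are $\omega\ne\omega'$ with $\varrho(\omega,\omega')=0$.

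Take $\omega_1:=\omega$ and $h:=0$, and choose the remaining data so that $a^0_{\omega'}=e_1$. The zero set $Y_1$ contains $\omega$ and $\omega'$. So it contains two disjoint non-empty zero sets, and hence two points of $T$. Thus (U) fails throughout $\pi^0+\mathcal K$. □

*Example 5.2* The four notions are different, already for bounded data.

- For $T=[0,1]$, (U) is residual and prevalent but not generic.
- For $T=\beta\mathbb N$, (U) is generic but not prevalent.
- For $T=\mathbb N$ or $T=\mathbb R^m$, (S) is generic but not prevalent.
- For $T=\mathbb R\setminus\mathbb Q$, (S) is residual but not generic.
- For $T=\mathbb Q$, (S) is dense but not residual.

Theorem 5.1 concerns bounded coefficients only. For the other components we have not characterized prevalence. In view of Example 3.4, it is natural to ask whether the Lebesgue measure of $Q$ then plays the role that its interior plays in Theorem 4.2.
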